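# Short Stability Proofs for Sparse Packetized Predictive Control with Bounded Packet-Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a disturbance-free, reachable, single-input linear plant driven by sparse control packets of length $N$, of which at most $N-1$ in a row are lost. For Riccati terminal weights, Nagahara, Quevedo and Østergaard gave two theorems: $\ell^1$-$\ell^2$ packets yield practical stability with an explicit radius, and suitably constrained $\ell^0$ packets yield asymptotic stability. We derive both by summing one completed square along a trajectory. The $\ell^0$ theorem reduces to a single chain of inequalities and holds under a weaker tuning condition. The original derivation of the $\ell^1$-$\ell^2$ radius uses a bound that can fail when $N$ exceeds the state dimension. With one further lemma, we prove the stated radius in that case too.

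## I. Introduction

When a controller reaches its actuator through a lossy network, some commands never arrive. *Packetized predictive control* (PPC) prepares for this by sending a finite input plan at every instant, so that the actuator can continue with an older plan during an outage [1], [2]. Plans with many zero entries are cheap to encode. This led Nagahara, Quevedo and Østergaard [3], following the conference papers [4], [5], to compute them by $\ell^1$-$\ell^2$ or $\ell^2$-constrained $\ell^0$ optimization. Their main results, both for bounded dropouts, are practical stability of the first design [3, Theorem 9] and asymptotic stability of the second [3, Theorem 14]. Later work treats delays [6] and disturbances [7], the latter by building on the lemmas of [3]. We know of no earlier simplification of the proofs.

The aim of this note is to prove both theorems more simply.

For $\ell^0$ packets, the proof in [3] splits a packet into a least squares part and an error. It propagates the error through the dynamics, bounds it by generalized eigenvalues, and accumulates these bounds over the outage. None of these steps is needed: the quantity that the optimization constrains already dominates the Lyapunov function at every predicted state.

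For $\ell^1$-$\ell^2$ packets, we keep the shifted packet and the least squares test packet of [3], [4]. The contraction lemma of those papers, with its separate treatment of small and large states, is replaced by the inequality $t\le t^2+1/4$.

One constant needs further attention. The radius in [3, Theorem 9] involves a factor $\sqrt n$, where $n$ is the state dimension. It is obtained by applying $\|v\|_1\le\sqrt n\|v\|_2$ to a vector with $N$ entries, so that argument supports the factor $\sqrt N$ instead. Our short proof also gives $\sqrt N$. We then show separately that $\sqrt{\min\{n,2\}}$ suffices, which establishes the theorem with its printed constant for all $n$ and $N$.

Several ingredients are classical. Shifting a plan and appending a terminal feedback is the usual stability argument of model predictive control [8], and its use at the reception instants of PPC follows [2]. The principle that feasibility can suffice for stability appears in [9]. Estimates that restart from an intermediate state of an optimal trajectory are used in [10], [11]. Every step is proved below, and no lemma of [3] is assumed.

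Section II describes the control loop, and Section III the two packet designs. Section IV contains the stability proofs. Section V gives two examples, and Section VI concludes.

*Notation:* For a symmetric matrix $S\ge0$, we put $\|x\|_S^2\triangleq x^\top Sx$. The symbols $\lambda_{\min}$, $\lambda_{\max}$ and $\sigma_{\max}$ stand for the extreme eigenvalues and the largest singular value. The number of nonzero entries of $v$ is $\|v\|_0$, and $[a]_+\triangleq\max\{a,0\}$. Empty sums are zero. Results of [3] are numbered as in its arXiv version.

## II. The Packetized Control Loop

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R,\quad k=0,1,\dots,$$
with $(A,B)$ reachable. On observing a state $x$, the controller sends a packet $\boldsymbol u=[u_0,\dots,u_{N-1}]^\top$. Its *predicted states* are
$$x_0=x,\qquad x_{l+1}=Ax_l+Bu_l. \tag{1}$$
The actuator applies the entries of the last packet received, one per time step, until a new packet replaces it.

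**Assumption 1 (Bounded dropouts).** At most $N-1$ packets in a row are lost.

This assumption is in force throughout. Let $k_0<k_1<\cdots$ be the reception instants, so that $k_{m+1}-k_m\le N$. The finitely many inputs before $k_0$ may be arbitrary. Dropouts enter the analysis only through the following observation.

**Lemma 2 (From packets to the loop).** Let $L:\mathbb R^n\to[0,\infty)$ and $\theta\in[0,1)$. Suppose that $L(x_i)\le\theta L(x)$ for $i=1,\dots,N$, for every $x$ and every packet that may be sent at $x$. Then
$$L(x(k))\le\theta^{\lceil (k-k_0)/N\rceil}L(x(k_0)),\qquad k>k_0.$$

*Proof:* If $k_m<k\le k_{m+1}$, then $x(k)$ is one of the states $x_1,\dots,x_N$ predicted at time $k_m$. By induction, $L(x(k))\le\theta^{m+1}L(x(k_0))$. Moreover, $k-k_0\le(m+1)N$. ∎

## III. Sparse Control Packets

Fix weights $P>0$ and $Q>0$. Write the stacked vector of $x_1,\dots,x_N$ as $\Phi\boldsymbol u+\Upsilon x$, and let $\Phi_0,\dots,\Phi_{N-1}\in\mathbb R^{n\times N}$ be the block rows of $\Phi$. With $\bar Q\triangleq\operatorname{diag}\{Q,\dots,Q,P\}$, $G\triangleq\bar Q^{1/2}\Phi$ and $H\triangleq-\bar Q^{1/2}\Upsilon$, we have
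$$\|G\boldsymbol u-Hx\|_2^2=\sum_{l=1}^{N-1}\|x_l\|_Q^2+\|x_N\|_P^2. \tag{2}$$
Since $B\ne0$, the matrix $G$ has full column rank. The unique minimizer of (2) is therefore $\boldsymbol u^\star(x)\triangleq G^\dagger Hx$, where $G^\dagger\triangleq(G^\top G)^{-1}G^\top$. It satisfies
$$\|\boldsymbol u^\star(x)\|_2\le\sigma\|x\|_2,\qquad \|G\boldsymbol u^\star(x)-Hx\|_2^2\le a_2\|x\|_2^2, \tag{3}$$
with $\sigma\triangleq\sigma_{\max}(G^\dagger H)$ and $a_2\triangleq\lambda_{\max}\bigl(H^\top(I-GG^\dagger)H\bigr)$.

### A. $\ell^1$-$\ell^2$ Packets

Given $\mu>0$, the controller sends the minimizer over $\mathbb R^N$ of
$$J(x,\boldsymbol u)\triangleq\|x\|_Q^2+\|G\boldsymbol u-Hx\|_2^2+\mu\|\boldsymbol u\|_1.$$
We denote the minimum value by $V(x)$.

### B. $\ell^2$-Constrained $\ell^0$ Packets

Given $W\ge0$, the controller sends a minimizer of $\|\boldsymbol u\|_0$ over
$$\mathcal U(x)\triangleq\{\boldsymbol u\in\mathbb R^N:\|G\boldsymbol u-Hx\|_2^2\le\|x\|_W^2\}.$$

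## IV. Stability Analysis

In both designs, $P>0$ is chosen to solve the Riccati equation
$$P=A^\top PA-A^\top PB(B^\top PB+r)^{-1}B^\top PA+Q \tag{4}$$
for some $r\ge0$. Put $K\triangleq-(B^\top PB+r)^{-1}B^\top PA$. We use (4) only through the following textbook fact.

**Lemma 3 (Riccati inequality).** Along any trajectory of (1), and for any $s\le t$,
$$\|x_s\|_P^2\le\sum_{l=s}^{t-1}\bigl(\|x_l\|_Q^2+ru_l^2\bigr)+\|x_t\|_P^2.$$
Equality holds if $u_l=Kx_l$ for $s\le l<t$. In particular, $P\ge Q$.

*Proof:* Completing the square in $u_l$ and using (4) gives
$$\|x_l\|_Q^2+ru_l^2+\|x_{l+1}\|_P^2-\|x_l\|_P^2=(B^\top PB+r)(u_l-Kx_l)^2.$$
Sum over $l=s,\dots,t-1$. ∎

### A. Stability of $\ell^1$-$\ell^2$ PPC

Let $\epsilon>0$, and let $P$ solve (4) with $r=\mu^2N/(4\epsilon)$. Write
$$q\triangleq\lambda_{\min}(Q),\qquad \delta\triangleq\frac{\epsilon}{N}=\frac{\mu^2}{4r}.$$
For a parameter $\nu\ge1$, define
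$$a_1\triangleq\mu\sqrt\nu\,\sigma,\qquad \rho\triangleq1-\frac{q}{a_1+a_2+\lambda_{\max}(Q)},\qquad R\triangleq\sqrt{\frac1{1-\rho}\Bigl(\frac\epsilon q+\frac14\Bigr)}. \tag{5}$$
Note that $\rho\in[0,1)$, and put $M\triangleq qR^2$. The constants of [3] correspond to $\nu=n$.

Fix $x$, and let $\boldsymbol u$ be the optimal packet at $x$. Continue its trajectory beyond the horizon by setting $u_l\triangleq Kx_l$ for $l\ge N$. The cost of the packet from time $i$ onward is
$$T_i\triangleq\sum_{l=i}^{N-1}\bigl(\|x_l\|_Q^2+\mu|u_l|\bigr)+\|x_N\|_P^2,\qquad 0\le i\le N,$$
so that $T_0=V(x)$. By the equality case of Lemma 3 on $[N,N+i]$,
$$V(x_i)\le J\bigl(x_i,[u_i,\dots,u_{i+N-1}]^\top\bigr)=T_i+\sum_{l=N}^{N+i-1}\bigl(\mu|u_l|-ru_l^2\bigr). \tag{6}$$

**Theorem 4 (Practical stability).** Let Assumption 1 hold, let $\epsilon>0$, and let $P>0$ solve (4) with $r=\mu^2N/(4\epsilon)$. Define $R$ by (5) with $\nu\ge N$. Then the state under $\ell^1$-$\ell^2$ PPC is bounded, and
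$$\limsup_{k\to\infty}\|x(k)\|_2\le R.$$

*Proof:* Put $t=\|x\|_2$. Evaluate $J$ at $\boldsymbol u^\star(x)$, and use (3), $\|\boldsymbol u^\star\|_1\le\sqrt N\|\boldsymbol u^\star\|_2$ and $t\le t^2+1/4$. This gives
$$V(x)\le a_1t+\bigl(a_2+\lambda_{\max}(Q)\bigr)t^2\le\frac q{1-\rho}\Bigl(t^2+\frac14\Bigr).$$
Each summand in (6) is at most $\mu^2/(4r)=\epsilon/N$. Hence, for $1\le i\le N$,
$$V(x_i)\le V(x)-qt^2+\epsilon\le\rho V(x)+\frac q4+\epsilon=M+\rho\bigl(V(x)-M\bigr).$$
Lemma 2, applied to $L=[V-M]_+$, shows that $L(x(k))\to0$. Both claims follow from $q\|x\|_2^2\le V(x)\le qR^2+L(x)$. ∎

Theorem 4 contains [3, Theorem 9] when $N\le n$; the limit written there is to be read as an upper limit. The case $N>n$ is completed in Section IV-C.

### B. Stability of $\ell^0$ PPC

Now take $r=0$. The design procedure of [3, Theorem 14] sets $W=P-Q+\mathcal E$ with
$$0<\mathcal E<(1-\rho_0)P/c, \tag{7}$$
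where
$$\rho_0\triangleq1-\lambda_{\min}(QP^{-1}),\qquad c\triangleq\frac{1-\rho_0^N}{1-\rho_0}\,\max_{0\le i<N}\lambda_{\max}\bigl(\Phi_i^\top P\Phi_i(G^\top G)^{-1}\bigr).$$
These two constants play no part in our stability argument. We quote them only to check that (7) is covered.

**Theorem 5 (Asymptotic stability).** Let Assumption 1 hold, let $Q>0$, and let $P>0$ solve (4) with $r=0$. Let $W=P-Q+\mathcal E$ with
$$0\le\mathcal E<Q. \tag{8}$$
Then $\mathcal U(x)\ne\emptyset$ for all $x$, and $\theta\triangleq\lambda_{\max}(WP^{-1})\in[0,1)$. Any choice of feasible packets, and in particular the $\ell^0$-optimal ones, gives
$$\|x(k)\|_P^2\le\theta^{\lceil(k-k_0)/N\rceil}\|x(k_0)\|_P^2,\qquad k>k_0,$$
so that $x(k)\to0$. Every $\mathcal E$ satisfying (7) satisfies (8).

*Proof:* By Lemma 3, the inputs $u_l=Kx_l$ make (2) equal to $\|x\|_{P-Q}^2\le\|x\|_W^2$, so they form a feasible packet. Since $0\le W<P$, we have $\theta\in[0,1)$. For any $\boldsymbol u\in\mathcal U(x)$ and $1\le i\le N$, Lemma 3 and (2) give
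$$\|x_i\|_P^2\le\sum_{l=i}^{N-1}\|x_l\|_Q^2+\|x_N\|_P^2\le\|G\boldsymbol u-Hx\|_2^2\le\|x\|_W^2\le\theta\|x\|_P^2.$$
Lemma 2 with $L(x)=\|x\|_P^2$ yields the stated bound.

For the last claim, $P\ge Q>0$ gives $\rho_0\in[0,1)$. With $\boldsymbol v=[0,\dots,0,1]^\top$, the Rayleigh quotient then gives
$$c\ge\frac{\|\Phi_{N-1}\boldsymbol v\|_P^2}{\|G\boldsymbol v\|_2^2}=\frac{B^\top PB}{B^\top PB}=1.$$
Hence $(1-\rho_0)P/c\le\lambda_{\min}(QP^{-1})P\le Q$. ∎

### C. The $\ell^1$-$\ell^2$ Radius for Long Horizons

We return to the setting of Section IV-A. This subsection is needed only to obtain (5) with $\nu<N$, a case that the argument of [3] does not cover (see Example 8). The idea is to apply the least squares packet at the smallest state visited during an outage. If $V$ fails to decrease, that state has norm at most $\sqrt{\epsilon/(qN)}$, which cancels the factor $\sqrt N$.

Define weights $g_l\triangleq1$ for $l<N$ and $g_l\triangleq2r|u_l|/\mu$ for $l\ge N$.

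**Lemma 6 (Tail bound).** Let $0\le j<i\le N$, and write $\boldsymbol u^\star(x_j)=[v_j^\star,\dots,v_{j+N-1}^\star]^\top$. Then
$$T_i\le a_2\|x_j\|_2^2+\mu\sum_{l=j}^{j+N-1}g_l|v_l^\star|.$$

*Proof:* For inputs $\boldsymbol v=[v_j,\dots,v_{j+N-1}]^\top$ applied from $x_j$ at time $j$, let
$$F(\boldsymbol v)\triangleq\|G\boldsymbol v-Hx_j\|_2^2+\mu\sum_{l=j}^{N-1}|v_l|+r\sum_{l=N}^{N+j-1}v_l^2.$$
By Lemma 3 on $[N,N+j]$, the quantity $\|x_j\|_Q^2+F(\boldsymbol v)$ is at least the cost from time $j$ onward of the packet $[u_0,\dots,u_{j-1},v_j,\dots,v_{N-1}]^\top$. That cost is at least $T_j$, because $\boldsymbol u$ is optimal. Both inequalities are equalities at $\boldsymbol w\triangleq[u_j,\dots,u_{j+N-1}]^\top$. Thus $\boldsymbol w$ minimizes $F$, and
$$F(\boldsymbol w)=T_j-\|x_j\|_Q^2\ge T_i.$$

We now use the usual first-order optimality argument (cf. [12, Chapter II]). Let $\tilde F$ be obtained from $F$ by replacing each term $rv_l^2$ with its tangent at $u_l$, namely
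$$rv_l^2-r(v_l-u_l)^2=2ru_lv_l-ru_l^2\le\mu g_l|v_l|. \tag{9}$$
Then $\tilde F$ is convex and $\tilde F(\boldsymbol w)=F(\boldsymbol w)$. For $0<h\le1$, convexity and the minimality of $\boldsymbol w$ give
$$\tilde F(\boldsymbol v)-F(\boldsymbol w)\ge\frac{\tilde F\bigl(\boldsymbol w+h(\boldsymbol v-\boldsymbol w)\bigr)-F(\boldsymbol w)}h\ge-hr\|\boldsymbol v-\boldsymbol w\|_2^2.$$
Letting $h\to0$, we obtain $T_i\le\tilde F(\boldsymbol v)$ for every $\boldsymbol v$. Take $\boldsymbol v=\boldsymbol u^\star(x_j)$ and apply (3) and (9). ∎

**Theorem 7 (Practical stability with the original radius).** Under the other hypotheses of Theorem 4, its conclusion holds for every $\nu\ge\min\{n,2\}$. In particular, it holds for $\nu=n$ and every $N$, which is [3, Theorem 9].

*Proof:* Fix $1\le i\le N$, and set
$$\tau\triangleq\min_{0\le l<i}\|x_l\|_2,\qquad D\triangleq\sum_{l=N}^{N+i-1}(g_l-1)^2,\qquad z\triangleq\frac{q\tau^2}\delta+\frac DN.$$
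For $l\ge N$ we have $\mu|u_l|-ru_l^2=\delta\bigl(1-(g_l-1)^2\bigr)$. Since $T_i\le V(x)-iq\tau^2$ and $i\le N$, inequality (6) gives
$$V(x_i)\le T_i+\delta(i-D)\le V(x)-i\delta(z-1). \tag{10}$$

Apply Lemma 6 at an index $j<i$ with $\|x_j\|_2=\tau$. We claim that
$$\mu\sum_{l=j}^{j+N-1}g_l|v_l^\star|\le a_1\tau\sqrt{N+D}. \tag{11}$$
If $\nu\ge2$, this follows from the Cauchy–Schwarz inequality, (3), and $g_l^2\le2+2(g_l-1)^2$. Otherwise $n=1$, and $\boldsymbol u^\star(x_j)=[-Ax_j/B,0,\dots,0]^\top$ because this packet makes (2) vanish. As $g_j=1$, the left side of (11) is then at most $\mu\sigma\tau\le a_1\tau$.

Write $\eta\triangleq\epsilon/q$. Then $\tau^2\le\eta z$ and, by the inequality of arithmetic and geometric means,
$$\tau\sqrt{N+D}=\sqrt\eta\,\sqrt{\frac{q\tau^2}\delta\Bigl(1+\frac DN\Bigr)}\le\sqrt\eta\,\frac{1+z}2.$$
The first inequality in (10), Lemma 6 and (11) now yield
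$$V(x_i)\le\epsilon+a_2\eta z+a_1\sqrt\eta\,\frac{1+z}2\le M\max\{1,z\}. \tag{12}$$
The last step uses $\epsilon\le\lambda_{\max}(Q)\eta$, $\sqrt\eta\le\eta+1/4$ and $M=\bigl(a_1+a_2+\lambda_{\max}(Q)\bigr)(\eta+1/4)$.

Suppose that $V(x_i)>M$. Then $z>1$, and (12) and (10) give
$$V(x_i)-M\le M(z-1)\le\frac M\delta\bigl(V(x)-V(x_i)\bigr).$$
Rearranging, we find
$$[V(x_i)-M]_+\le\frac M{M+\delta}\,[V(x)-M]_+,$$
and this is trivially true when $V(x_i)\le M$. Lemma 2 finishes the proof as in Theorem 4. ∎

## V. Examples

The first example shows why Theorem 7 cannot be obtained from the bound
$$V(x)\le\mu\sqrt n\,\sigma\|x\|_2+\bigl(a_2+\lambda_{\max}(Q)\bigr)\|x\|_2^2, \tag{13}$$
which is stated in [3, Lemma 5], [4, Lemma 2] and [7, Lemma 6].

**Example 8 (Failure of (13)).** Let $n=2$, $N=32$, $\mu=2$, $p=1000$, and
$$A=\operatorname{diag}\{1,0\},\quad B=[1,1]^\top,\quad Q=\operatorname{diag}\{1/p,1\},\quad P=\operatorname{diag}\{p,1\}.$$
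The pair $(A,B)$ is reachable, and (4) holds with $r=p^3-p-1$, that is, with $\epsilon=32/r$. Take $x=[1,0]^\top$ and put $\xi_l\triangleq1+u_0+\dots+u_{l-1}$. Then
$$\|G\boldsymbol u-Hx\|_2^2=\frac1p\sum_{l=1}^{N-1}\xi_l^2+p\,\xi_N^2+\|\boldsymbol u\|_2^2.$$
The second column of $H$ is zero. Hence $a_2$ is the minimum of this expression, and $\sigma^2=\|\boldsymbol u^\star(x)\|_2^2\le a_2$. The choice $u_l=-1/32$ gives $a_2\le31/1000+1/32<1/16$. The right side of (13) is therefore less than $\sqrt2/2+17/16<1.8$. On the other hand, $\|\boldsymbol u\|_1\ge1-\xi_N$, so
$$V(x)\ge\min_{\xi\in\mathbb R}\{p\xi^2+2(1-\xi)\}=2-1/p>1.9.$$

The second example shows that (8) cannot in general be relaxed to $\mathcal E\le Q$.

**Example 9 (The boundary case $\mathcal E=Q$).** Let $n=N=1$ and $A=B=Q=\mathcal E=1$, with $r=0$. Then $P=W=1$. The zero packet is feasible for every $x$, so it is the unique $\ell^0$ optimizer. Consequently $x(k)=x(0)$ for all $k$.

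## VI. Conclusions

We have obtained both stability theorems of [3], for disturbance-free plants and bounded dropouts, from the Riccati inequality. Applied inside the horizon, it shows that every feasible $\ell^0$ packet contracts $\|x\|_P^2$ whenever $P-Q\le W<P$, a condition that does not involve $N$. Applied beyond the horizon, it gives practical stability of $\ell^1$-$\ell^2$ PPC with the factor $\sqrt N$ in $a_1$. An additional tail estimate replaces that factor by $\sqrt{\min\{n,2\}}$, and thereby confirms the originally stated radius. It would be of interest to see whether the same arguments shorten the analyses with delays and disturbances in [6], [7].
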